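# On the Instance-Optimal Hamming–Lipschitz Constant of the Subdominant (Minmax) Ultrametric

Claude

*Autonomous unpublished manuscript*

## Abstract

The subdominant ultrametric $u_d$ records the single-linkage merge heights of a dissimilarity $d$ on $n$ points. Mazumder, Roy and Rathore proved that $k$ edits of $d$ change at most $\bar L_T k$ entries of $u_d$, where $\bar L_T$ is read off the minimum spanning tree. We determine the best possible constant within a factor of 3, for every $d$ and with ties allowed. It lies between $\Lambda(d)$ and $3\Lambda(d)$, where $\Lambda(d)$ is given by the sparsest cuts of the threshold graphs and the cluster sizes in the dendrogram. It can be smaller than $\bar L_T$ by a factor of order $n$. We also find the exact optimum among bounds that depend only on the weighted tree. For i.i.d. continuous dissimilarities, we prove that the worst $k<n$ edits change $\Theta(n^{4/3}k^{2/3})$ entries in expectation, whereas $\bar L_T=\Omega(n^2/\log n)$ with high probability.

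## 1 Introduction

Single-linkage clustering turns a dissimilarity $d$ into the largest ultrametric $u_d$ below it. The classical stability theory of this map concerns the size of a perturbation. Carlsson and Mémoli [2010] proved that the map is non-expansive for the Gromov–Hausdorff distance. It is also non-expansive in the supremum norm; see Chowdhury et al. [2016].

Mazumder, Roy and Rathore [2026], cited below as MRR, asked how many entries of $u_d$ can move when few entries of $d$ are edited. They associate with each edit $f$ a set $\Xi(f)$ of exposed edges of the minimum spanning tree (MST) $T$, and let $S_{\mathrm{union}}(f)$ count the pairs that these edges separate. Their main result, Theorem 3.2 of their paper, is

$$\|u_d-u_{\tilde d}\|_0\le\sum_{f\text{ edited}}S_{\mathrm{union}}(f)\le\bar L_T\,\|d-\tilde d\|_0. \tag{1}$$

Here $\bar L_T$ is the largest number of pairs separated by deleting the edges of one path of $T$. They also give instances in which one edit changes $\Theta(n^2)$ entries. To our knowledge, (1) is the best bound of this kind in the literature.

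### 1.1 Gaps in the Existing Theory and Motivation

Sharpness on selected instances does not tell us how stable a given input is. That is measured by the optimal constant

$$L(d):=\max_{\tilde d\ne d}\frac{\|u_d-u_{\tilde d}\|_0}{\|d-\tilde d\|_0}.$$

Every tree of bounded degree has $\bar L_T=\Theta(n^2)$, so for such a tree the last bound in (1) is trivial up to a constant. The MST does not show whether a deleted edge can be bypassed, so a good estimate of $L(d)$ must use the off-tree entries.

Nor is it enough to study single edits. If $d$ is 0 on a Hamilton cycle and 1 elsewhere, then one edit changes nothing, while two edits can change $\lfloor n^2/4\rfloor$ entries. We therefore work with cuts of all sizes in all threshold graphs of $d$.

| Bound for $k$ edits | Setting | Tightness | Reference |
|---|---|---|---|
| $\bar L_Tk$ | every $d$ | can lose a factor $\Theta(n)$ | MRR |
| $\Omega_T(k)$ | every $d$ | best possible given the weighted MST | Theorem 3.1 |
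| $3\Lambda(d)k$ | every $d$ | constant within a factor 3 at every $d$ | Theorem 3.2 |
| $O(n^{4/3}k^{2/3})$ in mean | i.i.d. entries | correct order for all $k<n$ | Theorem 4.1 |

*Table 1. Bounds on the number of changed ultrametric entries.*

### 1.2 Sparse Perturbations in Neighbouring Problems

Biggio et al. [2013] study attacks on single linkage through the data points, and Li et al. [2025] study its average sensitivity to deleting a point. Israeli and Peled [2023] determine the noise sensitivity of the MST of the randomly weighted complete graph. Their noise is random, whereas our edits are chosen after seeing $d$.

Threshold graphs are a standard tool in MST interdiction, where the objective is the weight of the tree [Frederickson and Solis-Oba, 1999; Luo et al., 2026]. For a single graph, the loss of pairwise connectivity under deletions is studied by Dinh et al. [2012], and its link with sparsest cuts is known. In our problem each pair is tested at its own threshold, and the main task is to avoid a loss that grows with the number of thresholds. The linear algebra behind Theorem 3.1 follows the pivot argument of persistent homology [Edelsbrunner et al., 2002].

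At a fixed supercritical density, the giant component of a random graph withstands $o(n)$ deletions [Luczak and McDiarmid, 2001; Bollobás et al., 2007]. Ding et al. [2011] describe its structure near criticality. We need a quantitative robustness estimate along the whole process, down to the critical window. To prove it we borrow the device of treating barely subcritical components as "blobs" [Bhamidi et al., 2014].

### 1.3 Contributions

- **One tree cut per edit.** The union of cuts in $S_{\mathrm{union}}(f)$ can be replaced by a single cut. This gives the optimal tree-only bound for every budget (Theorem 3.1).
- **The optimal constant at every input.** We prove $\Lambda(d)\le L(d)\le3\Lambda(d)$, with an exact formula when entries are only lowered (Theorem 3.2).
- **Sharpness.** The factor 3 cannot be reduced below 2, and the gain over (1) can be of order $n$ (Theorem 3.3).
- **Other norms and computation.** The same constant controls all $\ell_p$ errors. It is NP-hard to compute and can be approximated within $O(\sqrt{\log n})$ (Corollary 3.4).
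- **Random inputs.** We find the order of the worst-case damage for i.i.d. entries at every budget (Theorem 4.1).

*The proofs are in Appendices A–C.*

## 2 Notation and Preliminaries

Let $|V|=n\ge2$. A dissimilarity is any map $d:\binom V2\to\mathbb R_{\ge0}$. The value $u_d(i,j)$ is the minimum, over $i$–$j$ paths, of the largest value of $d$ on the path. Write $\mathcal C(\tilde d)$ for the set of pairs on which $u_{\tilde d}\ne u_d$, and put

$$\omega_d(k):=\max\{|\mathcal C(\tilde d)|:\|d-\tilde d\|_0\le k\}.$$

Thus $L(d)=\max_{k\ge1}\omega_d(k)/k$. Define $\omega_d^\uparrow$ and $\omega_d^\downarrow$ by restricting to $\tilde d\ge d$ and $\tilde d\le d$ respectively.

**Tree notation.** We follow MRR. Fix an MST $T$ with weights $w_e=d(e)$, and let $P_T(f)$ be the tree path between the ends of a pair $f$. Deleting $e\in E(T)$ leaves parts $A_e,B_e$, and $\mathcal R_e$ is the set of pairs between them. For an edited pair $f$,

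$$\Xi(f):=(\{f\}\cap E(T))\cup\{e\in P_T(f):\tilde d(f)<w_e\},\qquad S_{\mathrm{union}}(f):=\Big|\bigcup_{e\in\Xi(f)}\mathcal R_e\Big|.$$

**Threshold cuts.** Let $G_t$ and $G_{<t}$ be the graphs on $V$ formed by the pairs with $d\le t$ and $d<t$. Let $\delta_t(X)$ be the set of edges of $G_t$ leaving $X$.

A *threshold cut* is a pair $(X,t)$ in which $t$ is a value of $d$, and $X$ is a nonempty subset of a component $K$ of $G_t$ with $|X|\le|K|/2$. Its *value* is $\operatorname{val}(X,t):=|X||K\setminus X|$. Set

$$\Lambda^\uparrow(d):=\max_{(X,t)}\frac{\operatorname{val}(X,t)}{|\delta_t(X)|}.$$

Let $\Pi_d(k)$ be the largest total value of a family of threshold cuts $(X_a,t_a)$ whose sets $X_a$ are pairwise disjoint and which satisfies $|\bigcup_a\delta_{t_a}(X_a)|\le k$.

**Merges.** A *merge* $v=(K,t)$, with $t>0$, is a component $K$ of $G_t$ that contains $r_v\ge2$ components of $G_{<t}$. These are its *children*, and their sizes are $n_1\ge\dots\ge n_{r_v}$. The *block* of $v$ is the set of pairs with ends in two different children. Set

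$$g_v(j):=\sum_{1\le a<b\le j+1}n_an_b\quad(0\le j<r_v),\qquad \Lambda^\downarrow(d):=\max_{v,\ 1\le j<r_v}\frac{g_v(j)}j,$$

where an empty maximum is 0. Finally,

$$\Lambda(d):=\max\{\Lambda^\uparrow(d),\Lambda^\downarrow(d)\}.$$

### 2.1 Facts Used Throughout

We use the following standard facts.

- We have $u_d(i,j)\le t$ exactly when $i,j$ are connected in $G_t$, and $u_d(i,j)<t$ exactly when they are connected in $G_{<t}$. Hence the blocks partition the pairs with $u_d>0$.
- For every pair $f$, $u_d(f)=\max_{e\in P_T(f)}w_e\le d(f)$.
- The map $d\mapsto u_d$ is monotone and non-expansive in $\ell_\infty$.

For a set $F$ of pairs, define

$$\mathcal D(F):=\{\{i,j\}: i,j\text{ are not connected in }G_{u_d(i,j)}-F\}.$$

This set increases with $F$.

**Lemma 2.1 (Separating the two directions).**

(i) $\mathcal C(\tilde d)\subseteq\mathcal C(\max(d,\tilde d))\cup\mathcal C(\min(d,\tilde d))$.

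(ii) If $\tilde d\ge d$ and $\tilde d=d$ outside $F$, then $\mathcal C(\tilde d)\subseteq\mathcal D(F)$, with equality if $\tilde d>\max d$ on $F$. Hence $\omega_d^\uparrow(k)=\max_{|F|\le k}|\mathcal D(F)|$.

The next lemma lets us charge each edit at most twice, however many thresholds it affects.

**Lemma 2.2 (Disjoint covering).** For every $F$ and $t_0\ge0$ there are threshold cuts $(X_a,t_a)$ with $t_a\ge t_0$, lying in components $K_a$ of $G_{t_a}$, such that:

(i) the $X_a$ are pairwise disjoint, and $X_a$ is a component of $G_{t_a}-F$;

(ii) $\emptyset\ne\delta_{t_a}(X_a)\subseteq F$ and $\sum_a|\delta_{t_a}(X_a)|\le2|F|$;

(iii) every pair in $\mathcal D(F)$ with $u_d\ge t_0$ has, for some $a$, one end in $X_a$ and the other in $K_a$.

## 3 Sparse Edits and the Optimal Lipschitz Constant

We first settle what can be deduced from the MST alone. An edit may expose many tree edges, but only one of them needs to be counted.

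**Theorem 3.1 (One tree cut per edit).** Let $F$ be the support of $\tilde d-d$, and let $k=|F|$.

(i) There are a set $\mathcal E^*\subseteq E(T)$ and an injection $\varphi:\mathcal E^*\to F$ such that $e\in\Xi(\varphi(e))$ for all $e\in\mathcal E^*$ and $\mathcal C(\tilde d)\subseteq\bigcup_{e\in\mathcal E^*}\mathcal R_e$.

(ii) Consequently,

$$\|u_d-u_{\tilde d}\|_0\le\sum_{f\in F}\max_{e\in\Xi(f)}|A_e||B_e|\le\sum_{f\in F}S_{\mathrm{union}}(f)$$

and

$$\|u_d-u_{\tilde d}\|_0\le\Omega_T(k):=\max_{\mathcal E\subseteq E(T),\,|\mathcal E|\le k}\Big|\bigcup_{e\in\mathcal E}\mathcal R_e\Big|\le\bar L_Tk.$$

(iii) Every nonnegatively weighted tree $T$ is the MST of some $d$ with $\omega_d(k)=\Omega_T(k)$ for all $k$.

**Remark.** *Part (ii) sharpens both bounds in (1). By part (iii), any further improvement for a given budget must use entries outside the tree.*

Our main theorem uses those entries through the threshold cuts.

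**Theorem 3.2 (Instance-optimal Hamming–Lipschitz bound).** Every dissimilarity $d$ satisfies

$$\Lambda(d)\le L(d)\le3\Lambda(d). \tag{2}$$

In particular, $\|u_d-u_{\tilde d}\|_0\le3\Lambda(d)\|d-\tilde d\|_0$ for all $\tilde d$. For each budget $k$, the following hold.

(i) (*Lowering*) $\omega_d^\downarrow(k)=\max\{\sum_vg_v(j_v):0\le j_v<r_v,\ \sum_vj_v\le k\}$.

(ii) (*Raising*) $\frac12\Pi_d(k)\le\omega_d^\uparrow(k)\le\frac32\Pi_d(k)\le3\Lambda^\uparrow(d)k$.

(iii) (*Mixed edits*) We have

$$\max\{\omega_d^\uparrow(k),\omega_d^\downarrow(k)\}\le\omega_d(k)\le\max_{0\le j\le k}\big(\omega_d^\uparrow(j)+\omega_d^\downarrow(k-j)\big).$$

If the entries of $d$ are distinct, then $\omega_d=\omega_d^\uparrow$ and $\Lambda(d)=\Lambda^\uparrow(d)$.

**Remark.** *Up to the factor 3, there are only two efficient attacks. One removes a sparse cut from a threshold graph. The other links the largest children of a merge. No combination of edits across scales does better per edit.*

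We next examine the factor in (2) and the size of the gain over (1).

**Theorem 3.3 (Sharpness and separation).**

(i) For every $\eta>0$ there is a $d$ with $L(d)>(2-\eta)\Lambda(d)$.

(ii) For every $n\ge3$ there is a $d$ with distinct positive entries such that $\Lambda(d)=n-1$ and $\bar L_T=\binom n2$. This gap has the largest possible order for positive entries, since they always give $L(d)\ge n/2$.

**Remark.** *Theorem 3.3(i) of MRR asserts that a tree edge $e$ which is strictly lightest across its cut can be edited so as to change $|A_e||B_e|$ entries. This needs a further hypothesis. Take $d(1,2)=1$ and $d(1,3)=d(2,3)=2$. For $e=\{1,2\}$ the product is 2, but editing $e$ changes only $u_d(1,2)$. The argument there assumes $u_d=w_e$ on all of $\mathcal R_e$. The bound (1) is unaffected.*

**Corollary 3.4 (Other norms and computation).**

(i) For $0<p<\infty$ and all $\tilde d$, we have $\|u_d-u_{\tilde d}\|_p^p\le L(d)\|d-\tilde d\|_p^p$.

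(ii) Computing $L(d)$ is NP-hard. In randomized polynomial time one can find a perturbation whose Hamming ratio is within a factor $O(\sqrt{\log n})$ of $L(d)$.

## 4 Case Study: Independent Dissimilarities

Theorem 3.3(ii) uses a constructed input. A polynomial gap is also present when the pairs are ranked uniformly at random.

**Theorem 4.1 (Worst-case edits of a random input).** Let the entries of $d$ be i.i.d. with an atomless law on $\mathbb R_{\ge0}$. There are absolute constants $c,C>0$ such that, for all $1\le k<n$,

$$c\,n^{4/3}k^{2/3}\le\mathbb E\,\omega_d(k)\le C\,n^{4/3}k^{2/3},\qquad c\,n^{4/3}\le\mathbb E\,L(d)\le C\,n^{4/3}.$$

In contrast, $\bar L_T\ge c\,n^2/\log n$ with probability tending to 1.

**Remark.** *An adversary who sees $d$ needs order $n$ edits to change a fixed fraction of $u_d$. The bound $\bar L_Tk$ is already vacuous after $O(\log n)$ edits.*

The exponents come from the Erdős–Rényi phase transition. At mean degree $1+\varepsilon$, the giant component has order $\varepsilon n$ vertices. We show that $k$ edits detach at most about $k\varepsilon^{-2}$ of them. The damage at this scale is thus at most about $\min(\varepsilon^2n^2,\,kn/\varepsilon)$, which is largest when $\varepsilon^3n=k$. Appendix C proves this without logarithmic loss.

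## 5 Conclusion

The Hamming–Lipschitz constant of single linkage is determined, within a factor of 3, by threshold cuts and merge sizes. It can be polynomially smaller than every bound based on the MST alone, and for i.i.d. entries it has order $n^{4/3}$. We have not determined the best factor in (2), which lies in $[2,3]$. The order of $L(d)$ for random Euclidean point sets is another natural question.

## References

- S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM* 56, 2009.
- S. Bhamidi, N. Broutin, S. Sen, X. Wang. Scaling limits of random graph models at criticality: universality and the basin of attraction of the Erdős–Rényi random graph. arXiv preprint, 2014.
- B. Biggio, I. Pillai, S. Rota Bulò, D. Ariu, M. Pelillo, F. Roli. Is data clustering in adversarial settings secure? *AISec*, 2013. arXiv:1811.09982.
- B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. *Random Struct. Alg.* 31, 2007.
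- B. Bollobás, O. Riordan. Exploring hypergraphs with martingales. *Random Struct. Alg.* 50, 2017.
- P. Bonsma, H. Broersma, V. Patel, A. Pyatkin. The complexity of finding uniform sparsest cuts in various graph classes. *J. Discrete Algorithms* 14, 2012.
- G. Carlsson, F. Mémoli. Characterization, stability and convergence of hierarchical clustering methods. *JMLR* 11, 2010.
- S. Chowdhury, F. Mémoli, Z. Smith. Improved error bounds for tree representations of metric spaces. *NIPS*, 2016.
- J. Ding, J. H. Kim, E. Lubetzky, Y. Peres. Anatomy of a young giant component in the random graph. *Random Struct. Alg.* 39, 2011.
- T. N. Dinh, Y. Xuan, M. T. Thai, P. M. Pardalos, T. Znati. On new approaches of assessing network vulnerability: hardness and approximation. *IEEE/ACM Trans. Netw.* 20, 2012.
- H. Edelsbrunner, D. Letscher, A. Zomorodian. Topological persistence and simplification. *Discrete Comput. Geom.* 28, 2002.
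- G. N. Frederickson, R. Solis-Oba. Increasing the weight of minimum spanning trees. *J. Algorithms* 33, 1999.
- O. Israeli, Y. Peled. Noise sensitivity of the minimum spanning tree of the complete graph. arXiv:2306.07357, 2023.
- S. Li, W. He, R. Bai, P. Peng. Average sensitivity of hierarchical $k$-median clustering. arXiv:2507.10296, 2025.
- M. J. Luczak, C. McDiarmid. Bisecting sparse random graphs. *Random Struct. Alg.* 18, 2001.
- J. Luo, C. Wang, C. Wang, W. Yu. Two $(2+\epsilon)$-approximation algorithms for minimum spanning tree interdiction. arXiv:2611.24526, 2026.
- A. Mazumder, A. Roy, P. Rathore. On Hamming–Lipschitz type stability of the subdominant (minmax) ultrametric: theory and simple proofs. arXiv:2608.04014, 2026.

## Appendix A. Proofs of the Technical Lemmas

### A.1 Proof of Lemma 2.1

(i) By monotonicity, $u_{\min(d,\tilde d)}\le u_{\tilde d}\le u_{\max(d,\tilde d)}$. Wherever both outer terms equal $u_d$, so does the middle one.

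(ii) Let $t=u_d(i,j)$. Since $u_{\tilde d}\ge u_d$, the pair changes exactly when it is disconnected in the threshold-$t$ graph of $\tilde d$. That graph contains $G_t-F$, and equals it if $\tilde d>\max d$ on $F$. ∎

### A.2 Proof of Lemma 2.2

Call a threshold cut $(X,t)$ a *fragment* if $t\ge t_0$ and $X$ is a component of $G_t-F$. Order the finitely many fragments by $(X,t)\le(X',t')$ when $X\subseteq X'$ and $t\le t'$.

The graphs $G_t-F$ increase with $t$, so two fragments whose sets meet are comparable. The maximal fragments $(X_a,t_a)$ therefore satisfy (i).

Each $X_a$ is a proper subset of $K_a$ and a component of $G_{t_a}-F$, so its boundary is a nonempty subset of $F$. An edge leaves at most two of the disjoint sets $X_a$. This gives (ii).

Let $\{i,j\}\in\mathcal D(F)$ with $t=u_d(i,j)\ge t_0$. Its ends lie in one component of $G_t$ and in different components of $G_t-F$. The smaller of the latter, say that of $i$, is a fragment at threshold $t$. It lies below some $(X_a,t_a)$. Then $i\in X_a$, and $j\in K_a$ because $t_a\ge t$. This gives (iii). ∎

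## Appendix B. Proofs of the Main Theorems and Corollary

### B.1 Proof of Theorem 3.1

(i) Order $E(T)$ by weight, breaking ties arbitrarily, and identify its subsets with vectors over $\mathbb F_2$. The *leading edge* of a nonzero vector is its last element. Let $\mathcal W$ be the span of the vectors $\Xi(f)$ for $f\in F$. Let $\mathcal E^*$ be the set of leading edges of nonzero vectors in $\mathcal W$.

For each $e\in\mathcal E^*$ choose a vector of $\mathcal W$ with leading edge $e$. Restricted to $\mathcal E^*$, these vectors form a unitriangular matrix. Hence the $\mathcal E^*\times F$ matrix with entries $\mathbf 1[e\in\Xi(f)]$ has full row rank. A nonzero term in the determinant of a nonsingular maximal square submatrix gives $\varphi$.

Now let $\{i,j\}\in\mathcal C(\tilde d)$. We show that $P_T(i,j)$ meets $\mathcal E^*$. If this path contains an edited edge $e$, then $\Xi(e)=\{e\}$, so $e\in\mathcal E^*$.

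Otherwise the tree path is unchanged, so $u_{\tilde d}(i,j)<t:=u_d(i,j)$. Choose a simple $i$–$j$ path $Q$ on which $\tilde d<t$. Counting crossings of each tree cut modulo 2 gives

$$P_T(i,j)=\sum_{g\in Q}P_T(g).$$

Let $H=\{e\in E(T):w_e\ge t\}$. For $g\in Q\setminus F$ we have $d(g)<t$, so $P_T(g)\cap H=\emptyset$. For $g\in Q\cap F$ we have $P_T(g)\cap H=\Xi(g)\cap H$. Thus $P_T(i,j)$ agrees on $H$ with the vector $\sum_{g\in Q\cap F}\Xi(g)\in\mathcal W$.

The set $H$ is a final segment of the order and meets $P_T(i,j)$. So the leading edge of $P_T(i,j)$ belongs to $\mathcal E^*$.

(ii) This follows from (i), since $|\mathcal E^*|\le k$ and $|\mathcal R_e|=|A_e||B_e|\le\bar L_T$.

(iii) Give every off-tree pair the value $1+\max_ew_e$. Raising the edges of $\mathcal E$ to this value changes every pair in $\bigcup_{e\in\mathcal E}\mathcal R_e$. ∎

### B.2 Proof of Theorem 3.2

(i) Given $(j_v)$, link the $j_v+1$ largest children of each merge $v$ by lowering $j_v$ entries to 0. The $g_v(j_v)$ pairs between these children all change. Blocks are disjoint, so the lower bound follows.

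For the upper bound, let $\tilde d\le d$ differ from $d$ on $F$, where $|F|\le k$. For each merge $v=(K,t)$, group its children according to their component in $G_{<t}\cup F$. Write $r_v-j_v$ for the number of groups. A changed pair in the block of $v$ has both ends in one group.

We claim that there are at most $g_v(j_v)$ such pairs. Suppose two groups each contain at least two children. Make the smallest child in their union a group of its own, and unite the remaining children. The number of groups is unchanged. The number of block pairs within groups does not decrease, because the removed child is replaced in its group by the whole other group. Repeating this leaves at most one nontrivial group, with $j_v+1$ children. This proves the claim.

It remains to show $\sum_vj_v\le k$. Let $\kappa$ count components, and put $\rho(H)=\kappa(H)-\kappa(H\cup F)\in[0,k]$. With sums over the merges at a level $t>0$,

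$$\kappa(G_{<t})-\kappa(G_t)=\sum_v(r_v-1),\qquad \kappa(G_{<t}\cup F)-\kappa(G_t\cup F)\le\sum_v(r_v-j_v-1).$$

The inequality holds because each merge unites the $r_v-j_v$ components of $G_{<t}\cup F$ that it meets. Subtracting gives $\sum_vj_v\le\rho(G_{<t})-\rho(G_t)$. These differences telescope over the positive values of $d$, to a total of at most $k$.

(ii) Take a family attaining $\Pi_d(k)$, and let $F$ be the union of its boundaries. Every pair between $X_a$ and $K_a\setminus X_a$ has $u_d\le t_a$ and is disconnected in $G_{t_a}-F$, so it lies in $\mathcal D(F)$. The $X_a$ are disjoint, so each pair is counted at most twice. By Lemma 2.1, $\omega_d^\uparrow(k)\ge\Pi_d(k)/2$.

Conversely, let $|F|\le k$ and apply Lemma 2.2 with $t_0=0$. Since $|X_a|\le|K_a\setminus X_a|$,

$$|\mathcal D(F)|\le\sum_a\left(|X_a||K_a\setminus X_a|+\binom{|X_a|}2\right)\le\frac32\sum_a\operatorname{val}(X_a,t_a)\le\frac32\Pi_d(k).$$

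In any family admissible for $\Pi_d(k)$, each edge lies in at most two boundaries. Hence $\Pi_d(k)\le2k\Lambda^\uparrow(d)$.

(iii) The first inequality is immediate, and the second follows from Lemma 2.1(i).

If the entries are distinct, each merge $v=(K,t)$ has two children, joined in $G_t$ by a single edge $e_v$. Thus $\Lambda^\downarrow\le\Lambda^\uparrow$, and the block of $v$ lies in $\mathcal D(\{e_v\})$. Let $F^+$ and $F^-$ be the raised and lowered pairs. By the proof of (i), lowering $F^-$ affects at most $|F^-|$ blocks. Adding their edges $e_v$ to $F^+$ gives a set $F'$ with $|F'|\le k$ and $\mathcal C(\tilde d)\subseteq\mathcal D(F')$. So $\omega_d=\omega_d^\uparrow$.

*Proof of (2).* Part (i) gives $\omega_d^\downarrow(k)\le\Lambda^\downarrow k$. With (ii) and (iii), this yields $L(d)\le\max\{3\Lambda^\uparrow,\Lambda^\downarrow\}$. Part (i) also gives $L(d)\ge\Lambda^\downarrow$. Raising the boundary of one threshold cut above $\max d$ changes at least $\operatorname{val}(X,t)$ entries, so $L(d)\ge\Lambda^\uparrow$. ∎

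### B.3 Proof of Theorem 3.3

(i) Fix $k\ge3$ and let the integer $q$ tend to infinity. Choose sets $M_1\subset\dots\subset M_k=V$ and $X_j\subseteq M_{j+1}\setminus M_j$ with

$$|M_j|=q^{k+j},\qquad |X_j|=q^{k-j}\quad(1\le j<k),\qquad M_k=M_{k-1}\cup X_{k-1}.$$

Let $F$ consist of $k$ edges joining $M_1,X_1,\dots,X_{k-1}$ in a ring. Put $d=1$ on $F$ and inside each $X_j$. Give every other pair the least $j$ for which both ends lie in $M_j$.

For $1\le j<k$, the only nontrivial component of $G_j$ is a ring of cliques $M_j,X_j,\dots,X_{k-1}$. It is 2-edge-connected and has $(1+o(1))q^{k+j}$ vertices. Its cuts are of two kinds.

- A cut that splits $M_j$ has at least $|M_j|-1$ edges, so its value per edge is $O(q^{2k-1})$.
- Any other cut has at least two edges and value at most $(1+o(1))q^{2k}$.

The graph $G_k$ is complete, so its cuts have value 1 per edge. Every merge has at most one child that is not a singleton, so $\Lambda^\downarrow\le n=O(q^{2k-1})$. Therefore $\Lambda(d)\le(\frac12+o(1))q^{2k}$.

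For each $j<k$, the $q^{2k}$ pairs between $X_j$ and $M_j$ lie in $\mathcal D(F)$, and these sets of pairs are disjoint. Thus $L(d)/\Lambda(d)\ge2(k-1)/k-o(1)$. Take $k$ large and then $q$ large.

(ii) Put $d(i,j)=j-i/n$ for $1\le i<j\le n$. The MST is the path $1,2,\dots,n$, so $\bar L_T=\binom n2$.

The nontrivial component of a threshold graph is a clique on $\{1,\dots,j-1\}$ together with the vertex $j$. A cut that splits the clique has value at most 2 per edge. The cut isolating $j$ has value at most $j-1$ per edge, with equality when $j$ is first attached. Hence $\Lambda(d)=\Lambda^\uparrow(d)=n-1$.

For any positive $d$, lowering a spanning tree to 0 changes all $\binom n2$ entries with $n-1$ edits. So $L(d)\ge n/2$. ∎

### B.4 Proof of Corollary 3.4

(i) For $\tau>0$, let $d'$ equal $\tilde d$ where $|d-\tilde d|>\tau$, and equal $d$ elsewhere. Then $\|u_{d'}-u_{\tilde d}\|_\infty\le\tau$, so

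$$\#\{|u_d-u_{\tilde d}|>\tau\}\le\|u_d-u_{d'}\|_0\le L(d)\,\#\{|d-\tilde d|>\tau\}.$$

Integrate against $p\tau^{p-1}\,d\tau$.

(ii) For a connected unweighted graph $H$, let $\phi(H)=\min_X|\delta_H(X)|/(|X||V\setminus X|)$, over nonempty proper subsets $X$. Computing $\phi$ is NP-hard [Bonsma et al., 2012]. A cut within a factor $O(\sqrt{\log n})$ of the minimum can be found in randomized polynomial time [Arora et al., 2009].

Let $d$ be 0 on $H$ and 1 elsewhere, so that $u_d\equiv0$. Editing $F$ changes only pairs in different components $X$ of $H-F$. Their number is $\frac12\sum_X|X||V\setminus X|\le|F|/\phi(H)$. Raising a sparsest cut attains this ratio, so $L(d)=1/\phi(H)$.

For the algorithm, approximate the sparsest cut in every component of every threshold graph, and compute $\Lambda^\downarrow$ directly. Return the best of the corresponding perturbations from B.2. The guarantee follows from (2). ∎

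## Appendix C. Proof of Theorem 4.1

Increasing bijections of $[0,\infty)$ commute with $d\mapsto u_d$. For positive entries, $\omega_d$ therefore depends only on their order. We may thus take the entries uniform on $[0,n]$, so that $G_t\sim G(n,t/n)$. By Theorem 3.2(iii) and Lemma 2.1, almost surely

$$\omega_d(k)=\max_{|F|\le k}|\mathcal D(F)|.$$

We may assume that $n$ is large. The positive constants $c,C$ are absolute and may change from line to line. The constant $A$ is absolute and sufficiently large. For a graph, $L_1$ is the size of its largest component and $\chi$ is the sum of its squared component sizes.

### C.1 Standard random graph estimates

Estimates of the following kind are well known; see Bollobás and Riordan [2017] for sharper ones. We prove the forms we need.

**Lemma C.1.** Let $\xi$ be the total progeny of a branching process with offspring law $\operatorname{Bin}(m,p)$, where $mp\le1-\sigma$ and $0<\sigma<1$. Then $\mathbb E\xi\le1/\sigma$, and

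$$\mathbb Ee^{\lambda\xi}\le1+2\lambda/\sigma\qquad(0\le\lambda\le\sigma^2/2).$$

If $m\ge2$, then $\mathbb P(\xi\ge x)\le4x^{-1/2}$ and $\mathbb E\min(\xi,x)\le8\sqrt x$ for all $x>0$.

*Proof.* The mean is a geometric series. With $y=2\lambda/\sigma\le\sigma$ we have $\lambda+(1-\sigma)y\le y-y^2/2\le\log(1+y)$. Induction on the number of generations gives the exponential bound.

For any $\lambda>0$, the number $z=1-\mathbb Ee^{-\lambda\xi}$ satisfies

$$1-z=e^{-\lambda}(1-pz)^m\ge e^{-\lambda}(1-z/2)^2\ge1-z+z^2/4-\lambda.$$

So $z\le2\sqrt\lambda$. Taking $\lambda=1/x$ gives the tail bound, and integrating it gives the last claim. ∎

For $0<\varepsilon\le200$, put

$$t=1+\varepsilon,\qquad N=\varepsilon^3n,\qquad \gamma=10^{-5},\qquad \sigma=\gamma\varepsilon,\qquad \alpha=\theta(t)-\sigma,$$

where $\theta=\theta(t)>0$ solves $1-\theta=e^{-t\theta}$. The expansion $t=\sum_{i\ge0}\theta^i/(i+1)$ shows that $\theta$ is 2-Lipschitz, that $t(1-\theta)\le1-\theta/2$, and that $\varepsilon/201\le\theta\le2\varepsilon$. Hence

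$$\alpha\ge c\varepsilon,\qquad (t+\sigma)(1-\alpha)\le1-\theta/2+203\sigma\le1-\sigma. \tag{3}$$

We select the largest component using a fixed total order on vertex sets that refines size. Given that this component is $K$, the pairs outside $K$ are conditioned only on containing no higher-ranked connected set. This event is preserved by deleting edges. By Harris's inequality, dropping the conditioning can only increase the mean of a function that increases when edges are added. We call this *the Harris comparison*.

**Lemma C.2.** In $G_t$, the following hold.

(i) $\mathbb P(L_1<(\theta-\sigma/2)n)\le Ce^{-cN}$.

(ii) If $N\ge A$, then $\mathbb EL_1^4+\mathbb E\chi^2\le C(\varepsilon n)^4$.

*Proof.* We may assume $N\ge1$. Explore the graph one vertex per step, starting a new component when no seen vertex remains unprocessed. Generate it with independent geometric clocks of parameter $t/n$: an unseen vertex is adjacent to the vertex processed at step $r$ exactly when its clock equals $r$. The number of clocks that are at most $r$ is $Y_r\sim\operatorname{Bin}(n,1-(1-t/n)^r)$.

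(i) At least $Y_r$ vertices have been seen after step $r$. So no component ends at a step with $Y_r>r$.

The function $1-e^{-tx}-x$ vanishes at $0$ and $\theta$, and its second derivative is at most $-c$ on $[0,1]$. Thus $\mathbb EY_r-r\ge c\varepsilon^2n$ for $\sigma n/4\le r\le(\theta-\sigma/4)n$.

Let $r_*$ be the last integer in this range, so that $\mathbb EY_{r_*}\le C\varepsilon n$. Apply Chernoff's bound to $Y_{r_*}$. Conditionally on $Y_{r_*}$, apply the Dvoretzky–Kiefer–Wolfowitz inequality to the clocks that are at most $r_*$. For any fixed $c'>0$, these give $\max_{r\le r_*}|Y_r-\mathbb EY_r|<c'\varepsilon^2n$, except with probability

$$C\exp\big(-c(\varepsilon^2n)^2/(\varepsilon n)\big)=Ce^{-cN}.$$

Outside this exceptional event no component ends in the range, which proves (i).

(ii) Let $s$ be an integer with $24\varepsilon n\le s\le n$. Start the exploration with $m=\lceil n/s\rceil$ fixed vertices already seen. By symmetry, given $L_1>s$, one of them lies in a component larger than $s$ with probability at least $1/2$. That event forces $m+Y_s>s$. On the other hand,

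$$\mathbb EY_s\le n\big(1-(1-1/n)^s\big)+\varepsilon s\le s-\frac{s^2}{6n}+\frac{s^2}{24n},\qquad m\le\frac{s^2}{24n}.$$

Chernoff's bound gives $\mathbb P(L_1>s)\le2e^{-cs^3/n^2}$. Hence $\mathbb EL_1^4\le C(\varepsilon n)^4$.

By (3), Lemma C.1 and the Harris comparison, $\mathbb E[\chi;L_1\ge\alpha n]\le\mathbb EL_1^2+n/\sigma$. By Harris's inequality and (i), $\mathbb E[\chi;L_1<\alpha n]\le\frac12\mathbb E\chi$. Therefore $\mathbb E\chi\le C(\varepsilon n)^2$.

Finally, $\chi^2=\sum_K|K|^4+\sum_K|K|^2\chi(G_t-K)$, with sums over components. Conditioning on $K$ being a component leaves the graph outside $K$ unconditioned. Thus

$$\mathbb E\chi^2\le\mathbb E[L_1^2\chi]+(\mathbb E\chi)^2\le\tfrac12\mathbb EL_1^4+\tfrac12\mathbb E\chi^2+(\mathbb E\chi)^2.$$

Rearranging completes the proof. ∎

### C.2 Damage within one window of thresholds

**Lemma C.3.** If $0<\varepsilon\le100$ and $N\ge Ak$, then, with $h=\log(N/k)$,

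$$\mathbb E\max_{|F|\le k}\#\{f\in\mathcal D(F):t<u_d(f)\le t+\sigma\}\le C\,\frac{kn}{\varepsilon}\,h^2.$$

*Proof.* A union bound over $F$ would cost a factor $\log n$. We instead enclose $F$ behind a separator drawn from a much smaller family.

Write $G^+=G_{t+\sigma}$. Call a pair *early* if $d\le1-\sigma$, and *late* if $1-\sigma<d\le t+\sigma$. A pair known not to be early is late with probability at most $2\varepsilon/n$.

The components of the early graph are *blobs*. A blob is *large* if its size is at least $b:=(64\varepsilon)^{-2}$, and *small* otherwise. Two blobs are adjacent if a late edge joins them. For a vertex $v$, let $R(v)$ be the union of the blobs reachable from the blob of $v$, including that blob, by a path whose interior blobs are all small.

**Step 1: the sets $R(v)$ are small.** Let $\xi$ be as in Lemma C.1, with offspring law $\operatorname{Bin}(n,(1-\sigma)/n)$. Put $y=\gamma\sigma/8$ and $\lambda=\sigma y/4$, so that $\lambda$ is a constant multiple of $\varepsilon^2$. By convexity, Lemma C.1 and $e^z\le1+2z$ on $[0,1]$,

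$$\mathbb Ee^{\lambda\xi+2\varepsilon y\min(\xi,b)}\le\tfrac12\mathbb Ee^{2\lambda\xi}+\tfrac12\mathbb Ee^{4\varepsilon y\min(\xi,b)}\le1+\frac{2\lambda}\sigma+32\varepsilon y\sqrt b=1+y. \tag{4}$$

Explore $R(v)$ with a queue that initially holds $v$. Remove a vertex from the queue, and discard it if it lies in a revealed blob. Otherwise reveal its blob. If this is the first blob or a small one, also reveal its late edges to vertices outside the revealed blobs, and queue their ends.

Given the past, the size $w$ of a new blob is stochastically at most $\xi$. Given the blob, the number of new queue entries is stochastically at most $\operatorname{Bin}(nw,2\varepsilon/n)$. By (4), the quantity

$$e^{\lambda\cdot(\text{total size of revealed blobs})}\,(1+y)^{\text{queue length}}$$

is a supermartingale after the first step. The exploration ends in bounded time, so

$$\mathbb Ee^{\lambda|R(v)|}\le\mathbb Ee^{(\lambda+2\varepsilon y)\xi}\le\mathbb Ee^{\sigma^2\xi/2}\le1+\sigma.$$

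Let $U=\{v:|R(v)|>3h/\lambda\}$. Markov's inequality applied to $e^{\lambda|R(v)|}-1$ gives $\mathbb E|U|\le2\sigma n(k/N)^3$. Hence, except with probability $(k/N)^2$,

$$|U|\le k\varepsilon^{-2}. \tag{5}$$

Set $M=6kh/\lambda+k\varepsilon^{-2}$. Then $M\le Ckh\varepsilon^{-2}$. In particular, $M/(\varepsilon n)\le Ckh/N$ can be made as small as needed by choosing $A$ large.

**Step 2: enclosing the edits.** Call $B\subseteq V$ a *candidate* if it is a union of large blobs and $|B|\le M$. The empty set is allowed.

Assume (5), and let $|F|\le k$. For each endpoint $v$ of an edge of $F$, let $W(v)$ be the blob of $v$ if that blob is large, and $R(v)$ otherwise. Let $W=\bigcup_vW(v)$.

Every $z\in W(v)$ satisfies $W(v)\subseteq R(z)$. This is immediate if the blob of $v$ is large. Otherwise it follows by concatenating paths through that small blob. So each $W(v)$ either has size at most $3h/\lambda$ or lies in $U$, and therefore $|W|\le M$.

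The union $B$ of the large blobs in $W$ is thus a candidate. Every $G^+$-neighbour of a small blob in $W$ lies in $W$. Hence

$$W\setminus B\text{ is a union of components of }G^+-B. \tag{6}$$

**Step 3: there are few candidates.** By revealing blobs one at a time, $j$ given vertices lie in distinct large blobs with probability at most $(4b^{-1/2})^j$. Each ordered $j$-tuple of large blobs contains at least $b^j$ vertex tuples. So the expected number of $j$-element sets of large blobs is at most $\mu^j/j!$, where $\mu=4nb^{-3/2}=4\cdot64^3N$.

A candidate has at most $m=\lceil M/b\rceil$ blobs, and $k\le m\le Ckh\le\mu$. The expected number of candidates is therefore at most

$$\sum_{j\le m}\mu^j/j!\le(e\mu/m)^m\le e^{C_1kh^2} \tag{7}$$

for an absolute constant $C_1$.

**Step 4: no candidate detaches many vertices.** Fix $B$ and condition on its being a candidate. This event depends only on which pairs meeting $B$ are early. The entries inside $V\setminus B$ keep their law. Each pair between $B$ and $V\setminus B$ lies in $G^+$ independently, with probability at most $2\varepsilon/n$.

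Let $K_B$ be the largest component of $G_t-B$. This graph is $G(n',t'/n')$, with $n'=n-|B|$ and $t'=tn'/n$. Since $M/(\varepsilon n)$ is small and $\theta$ is Lipschitz, we have $\varepsilon/2\le t'-1\le\varepsilon$ and $(\theta(t')-\sigma/2)n'\ge\alpha n$. By Lemma C.2(i), $|K_B|\ge\alpha n$ except with probability $Ce^{-cN}$.

Condition further on $K_B$, with $|K_B|\ge\alpha n$. Let $Z_B$ be the set of vertices outside $B$ that are joined to $B$ by a path in $G^+-K_B$. By (3) and the Harris comparison, $|Z_B|$ is stochastically at most a sum of $\operatorname{Bin}(n|B|,2\varepsilon/n)$ independent total progenies, each with binomial offspring of mean at most $1-\sigma$. By Lemma C.1, the conditional mean of $e^{\lambda|Z_B|}$ is at most

$$e^{4\lambda M/\gamma}\le e^{Ckh}.$$

For a large absolute constant $C_2$, the conditional probability that $|Z_B|>C_2kh^2\varepsilon^{-2}$ is therefore at most $e^{-(C_1+2)kh^2}$.

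Now sum over $B$ using (7). Since $C_1kh^2\le cN/2$ for large $A$, every candidate satisfies

$$|K_B|\ge\alpha n,\qquad |Z_B|\le C_2kh^2\varepsilon^{-2}, \tag{8}$$

except with probability $Ce^{-cN/2}+e^{-2kh^2}\le C(k/N)^2$.

**Step 5: counting pairs.** Assume (5) and (8). Given $F$, take $W$ and $B$ from Step 2. The set $K_B$ is connected in $G^+-B$ and has size at least $\alpha n>M$. By (6), it is disjoint from $W$. So it contains no endpoint of $F$, and it is connected in $G_s-F$ for every $s\ge t$.

Let $\{i,j\}\in\mathcal D(F)$ with $s=u_d(i,j)\in(t,t+\sigma]$. At least one of the components of $i$ and $j$ in $G_s-F$ avoids $K_B$, say that of $i$. This component contains an endpoint of $F$, because $i$ and $j$ are connected in $G_s$. Thus $i$ is joined to $W$ in $G^+-K_B$, and (6) gives $i\in W\cup Z_B$.

The number of such pairs is therefore at most $Ckh^2\varepsilon^{-2}L_1(G^+)$, simultaneously for all $F$. By Lemma C.2(ii), this bound has mean at most $Cknh^2/\varepsilon$.

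If (5) or (8) fails, bound the number of pairs by $\chi(G^+)$. By Cauchy–Schwarz and Lemma C.2(ii), this case contributes at most $C(\varepsilon n)^2k/N=Ckn/\varepsilon$. ∎

### C.3 The upper bounds

Put $\varepsilon_0=(Ak/n)^{1/3}$. If $\varepsilon_0>1$, the trivial bound $\binom n2$ suffices. Otherwise, split $\mathcal D(F)$ according to the value of $u_d$.

*Pairs with $u_d\le1+\varepsilon_0$.* Their expected number is at most $\mathbb E\chi(G_{1+\varepsilon_0})\le C\varepsilon_0^2n^2\le Cn^{4/3}k^{2/3}$.

*Pairs with $1+\varepsilon_0<u_d\le100$.* Apply Lemma C.3 to each $\varepsilon_i=(1+\gamma)^i\varepsilon_0$ that is at most 100. These windows cover the range, and their total contribution is at most

$$C\,\frac{kn}{\varepsilon_0}\sum_{i\ge0}\frac{(1+i)^2}{(1+\gamma)^i}\le Cn^{4/3}k^{2/3}.$$

*Pairs with $u_d>100$.* Call $X$ *thin* if $|X|\le n/2$ and, for some $t\in[100,n]$, the set $X$ is connected in $G_t$ and $|\delta_t(X)|\le|X|$. In that case there is $\tau=100\cdot2^i\le n$ such that $X$ is connected in $G_{2\tau}$ and $|\delta_\tau(X)|\le|X|$. These two events are independent.

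Count spanning trees, and use $\mathbb P(Y\le s)\le e^s\,\mathbb Ee^{-Y}$ for the boundary size $Y$. The expected number of thin sets of size $s$ is then at most

$$\sum_\tau\binom ns s^{s-2}\Big(\frac{2\tau}n\Big)^{s-1}e^{s-0.3s\tau}\le n\sum_\tau\big(2e^2\tau e^{-0.3\tau}\big)^s\le ne^{-s}.$$

Apply Lemma 2.2 with $t_0=100$, and put $h'=\log(en/k)$. There are at most $2k$ sets $X_a$, and those that are not thin have total size at most $2k$. Hence

$$\sum_a|X_a|\le2k+2kh'+\sum_{X\text{ thin},\ |X|>h'}|X|.$$

The right side does not depend on $F$ and has mean at most $Ckh'$. These pairs therefore contribute at most $Cnk\log(en/k)\le Cn^{4/3}k^{2/3}$.

This proves $\mathbb E\,\omega_d(k)\le Cn^{4/3}k^{2/3}$ for every $k\ge1$. Since $L(d)\le\sum_{i\ge0}2^{-i}\omega_d(2^{i+1})$, it also gives $\mathbb E\,L(d)\le Cn^{4/3}$.

### C.4 The lower bounds

Let $\mu_a$ be the expected number of tree components of size $a$ in $G_1$. Cayley's and Stirling's formulas give

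$$\mu_a=\binom na a^{a-2}n^{1-a}(1-1/n)^{a(n-a)+\binom a2-a+1}\ge c\,na^{-5/2}\qquad(1\le a\le2n^{2/3}).$$

For $1\le s\le n^{2/3}$, let $J$ count the tree components with size in $[s,2s]$. Then $\mathbb EJ\ge c_0ns^{-3/2}$ for an absolute $c_0\in(0,1]$. Moreover,

$$\mathbb EJ(J-1)=\sum_{a,b\in[s,2s]}\mu_a\mu_b\,\frac{\binom{n-a}b}{\binom nb}\,(1-1/n)^{-ab}\le(\mathbb EJ)^2,$$

because $\binom{n-a}b/\binom nb\le(1-a/n)^b\le(1-1/n)^{ab}$. Thus $\operatorname{Var}J\le\mathbb EJ$.

Take $s=(c_0n/(8k))^{2/3}$. If $s\ge1$, then $\mathbb EJ\ge8k$, and Chebyshev's inequality gives $J\ge k+1$ with probability at least $1/2$. On this event, link $k+1$ of the components by lowering $k$ entries to 0. At least $\binom{k+1}2s^2$ ultrametric entries drop from above 1 to at most 1.

If $s<1$, lower a path on $k+1$ vertices to 0. This changes at least $\binom{k+1}2\ge\binom{k+1}2s^2$ entries.

In both cases $\mathbb E\,\omega_d(k)\ge cn^{4/3}k^{2/3}$. The case $k=1$ gives $\mathbb E\,L(d)\ge cn^{4/3}$.

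Finally, with probability tending to 1, $G_{2\log n}$ is connected and has maximum degree $O(\log n)$. It then contains $T$. The edge from a centroid of $T$ to its largest branch separates at least $cn/\log n$ vertices from at least $n/2$ others. Hence $\bar L_T\ge cn^2/\log n$. ∎
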